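# Beyond the Individual: Certifying Repercussions on Unknown Sparse Networks Without Deploying a New Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The repercussions of a new classifier can be certified from the logs of an old one if each person is affected only by their own prediction. Effects such as polarization, however, spread between people. We study certification when binary predictions spill over an unknown sparse network. A fixed population is classified repeatedly by a known randomized model. Each user's mean repercussion is a fixed function of the current predictions of boundedly many users, observed with conditionally independent noise.

We introduce ECHO, which keeps every round distributed exactly as under the old model and changes only how each user's random draws are correlated across rounds. For an $m$-dimensional linear class of classifiers, it uses

$$T=O\Big(\frac1\varepsilon\Big(1+\frac{\log m}{\log(1/\varepsilon)}\Big)\Big)$$

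rounds. Once the population size $N$ exceeds a threshold exponential in $T$, it returns, with high confidence, a safe model as accurate as every model in the class that is safe with margin $\varepsilon$. This number of rounds is optimal up to a factor depending on sparsity and overlap. For $m\ge1/\varepsilon$ it is optimal even among adaptive experiments that may deploy anything. Ordinary independent logging needs $\Omega(\varepsilon^{-2}\log N)$ rounds when pairwise interactions are allowed. For features with $m$ possible values, a second scheme uses $O(\varepsilon^{-2}\log(m/\varepsilon))$ rounds at every population size.

## 1 Introduction

Weber et al. [19] asked whether a classifier's repercussions can be controlled without a model of how they arise. Their algorithm, THEIA, reweights the repercussions observed under a previously deployed classifier and releases a new one only if it passes a high-confidence test. The analysis treats users as independent. Their leading example is polarization on social media, where what one user is shown changes what others believe.

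The usual remedies for such spillovers are to know the network, to learn it, or to expose some users to the new model. The first two bring back the modeling problem that THEIA was designed to avoid. The third uses a model before it has been certified.

We show that on sparse networks all three can be avoided. A stochastic classifier fixes the distribution of predictions within a round, but leaves open how a user's predictions are correlated across rounds. Our algorithm, ECHO, encodes the candidate models in these correlations and recovers their effects from products of repercussions.

**Social media example.** A platform shows user $i$ one of two kinds of post according to a fair coin $Z_i\in\{\pm1\}$. A new model would give each coin mean $\theta$. If users sit on a ring and $R_i=(2Z_{i+1}-Z_i)/3$, the importance sampling estimate has mean $\mathbf E[(1+\theta Z_i)R_i]=-\theta/3$. The true repercussion is $+\theta/3$, so the estimate has the wrong sign.

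Now suppose that $R_i=wZ_J$, for an unknown user $J$ and an unknown weight $w$. Over three rounds, draw each user's coins so that any two are independent and fair, while the product of all three has mean $\theta$. Each round is an ordinary deployment of the old model. Yet the product of user $i$'s three repercussions has mean $w^3\theta$. For $w=\pm1$, this is exactly the repercussion of the new model. The remaining work is to handle weak influences, interactions, and a whole class of models at the least possible cost.

**Contributions.** We assume stationary repercussions without carry-over between rounds, and treat sparsity and overlap as constants (Section 2). We prove the following.

**1)** ECHO is safe with high confidence at every population size. In populations of size at least $e^{O(T)}$, it also finds a model as accurate as the best one with margin $\varepsilon$, using $T=O(\varepsilon^{-1}(1+\log m/\log(1/\varepsilon)))$ rounds.

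**2)** This order is optimal among schemes that preserve each round's distribution. For $m\ge1/\varepsilon$, unrestricted adaptive experiments cannot improve it in the worst case.

**3)** With independent rounds and pairwise interactions, no fixed number of rounds suffices for all populations.

**4)** For finitely many feature values, a number of rounds independent of $N$ suffices with no condition on $N$.

**5)** ECHO also handles Friedkin–Johnsen polarization on unknown bounded-degree graphs, in large populations and with polynomially many rounds.

## 2 Problem formulation

There are $N$ users, with known features $X_i$ and labels $Y_i\in\{\pm1\}$. We describe a stochastic classifier by its mean prediction $\pi(x)\in[-1,1]$. *Deploying* $\pi$ means drawing independent predictions $Z_i\in\{\pm1\}$ with means $\pi(X_i)$. We write $\mathbf E_\pi$ for the resulting expectation. The accuracy of $\pi$ on this population can be computed from the labels.

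The *behavior model* $\beta$ is known and has overlap $\kappa\in(0,1]$, meaning that $|\beta(x)|\le1-\kappa$ for all $x$. The candidates form a class of dimension $m$:

$$\pi_\theta(x)=\beta(x)+\langle\theta,\phi(x)\rangle\in[-1,1],\qquad\theta\in\Theta .$$

Here $\phi(x)\in[-1,1]^m$ is known and $\Theta\subseteq[-2,2]^m$ is compact. Examples are all mixtures of $m$ arbitrary classifiers, and all classifiers on $m$ feature values.

In round $t\in[T]$, the users receive predictions $Z_t=(Z_{it})_{i\le N}$ and we observe repercussions $R_{it}\in[-1,1]$. Smaller values are better.

**Assumption 1 (Stationarity).** *Given $Z_t$, the past, and the algorithm's random choices, the variables $R_{1t},\dots,R_{Nt}$ are independent. The law of $R_{it}$ depends only on $i$ and $Z_t$, and has mean $f_i(Z_t)$.*

**Assumption 2 (Sparsity).** *Each $f_i$ depends on at most $D$ coordinates and has degree at most $d$ as a multilinear polynomial, where $1\le d\le D$. If $o_j$ is the number of functions $f_i$ that depend on coordinate $j$, then $\sum_jo_j^2\le\Lambda N$.*

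The algorithm knows $D$, $d$ and $\Lambda$, and nothing else about the $f_i$. Taking $d=D$ allows arbitrary interactions among a user's influencers. The network may depend on the features and labels in any way.

**Quantifying repercussions.** We are given $k$ groups $G_h\subseteq[N]$, each of size at least $\rho N$, and thresholds $\tau_h$. The repercussion objectives are

$$g_h(\theta)=V_h(\theta)-\tau_h,\qquad V_h(\theta)=\frac1{|G_h|}\sum_{i\in G_h}\mathbf E_{\pi_\theta}f_i(Z).$$

A model is *safe* if $g_h(\theta)\le0$ for all $h$. Let $\Theta_\varepsilon$ be the set of models with $g_h(\theta)\le-\varepsilon$ for all $h$, where $\varepsilon\in(0,1/2]$.

**Collecting data.** We compare three increasingly permissive kinds of logging.

- *Independent logging:* the rounds are independent deployments of $\beta$.
- *Status-quo logging:* all predictions are drawn in advance, and each $Z_t$ is distributed as a deployment of $\beta$.
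- *Adaptive experimentation:* $Z_t$ is any randomized function of the past.

Under status-quo logging and Assumption 1, each round's repercussions have the same joint law as under $\beta$, even if Assumption 2 is false.

**Algorithmic properties of interest.** An algorithm collects data and returns a model or "No Solution Found" (NSF). It is *$(\varepsilon,\delta)$-successful* if, in every environment satisfying the assumptions, both of the following hold with probability at least $1-\delta$:

1. The output is NSF or a safe model.
2. If $\Theta_\varepsilon\neq\emptyset$, the output is a model at least as accurate as every member of $\Theta_\varepsilon$.

The first requirement is the Seldonian guarantee [15]. The second is a quantitative form of consistency.

## 3 Enforcing repercussion constraints under spillovers

We describe how ECHO draws predictions, how it estimates repercussions, and how it selects a model. Let $\mathcal G=\{\gamma\in\mathbb Z_{\ge0}^m:\|\gamma\|_1\le d\}$ and $M=|\mathcal G|\le(m+1)^d$. Set

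$$\Gamma=\sum_{s=0}^d\binom Ds\Big(\frac2\kappa\Big)^s ,$$

and let $\ell$ be the least odd integer with $\ell\ge8\Gamma/\varepsilon$. Finally, set

$$r=\max\Big\{2,\Big\lceil\frac{\log M}{\log 2\ell}\Big\rceil\Big\},\qquad K=4r\ell,\qquad T=2K,\qquad b=\frac1{dKM}.$$

**Drawing the predictions.** Give each pair $(p,\gamma)$, with $2r<p\le K$ and $\gamma\in\mathcal G$, its own $2r$-element subset of $[K]$, called its *address*. There are enough addresses because $\binom K{2r}\ge(2\ell)^{r}(2\ell)^r\ge KM$. The *check* $A(p,\gamma)\subseteq[T]$ is the union of the address and $\{K+1,\dots,K+p-2r\}$. It has $p$ elements. No check contains another, since the addresses are distinct and have equal size.

Independently for each user $j$, draw signs $(\sigma_{jt})_{t\le T}$ from the distribution

$$\mu_j(\sigma)=2^{-T}\Big(1+\sum_{p,\gamma}\langle b\gamma,\phi(X_j)\rangle\prod_{t\in A(p,\gamma)}\sigma_t\Big).\tag{1}$$

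The sum has at most $KM$ terms, each of magnitude at most $1/(KM)$, so (1) is a probability distribution. Then draw the $Z_{jt}$ independently with means $\beta(X_j)+\kappa\sigma_{jt}$.

**Deriving estimates of repercussions.** Expand each response around the behavior model:

$$f_i(z)=\sum_{S\subseteq[N]}w_{iS}\prod_{j\in S}\frac{z_j-\beta(X_j)}\kappa .\tag{2}$$

For $y\in\mathbb R^m$, define

$$Q_{h,p}(y)=\frac1{|G_h|}\sum_{i\in G_h}\sum_Sw_{iS}^{\,p}\prod_{j\in S}\langle y,\phi(X_j)\rangle .$$

Each $Q_{h,p}$ is a polynomial of degree at most $d$, and our target is $V_h(\theta)=Q_{h,1}(\theta/\kappa)$. ECHO computes the statistics

$$H_{h,p,\gamma}=\frac1{|G_h|}\sum_{i\in G_h}\ \prod_{t\in A(p,\gamma)}R_{it}.$$

**Theorem 1.** *Any $2r$ rounds of this scheme are independent deployments of $\beta$. Under Assumption 1, $|w_{iS}|\le1$ for all $i,S$, and $\mathbf E H_{h,p,\gamma}=Q_{h,p}(b\gamma)$.* **Proof.** *See Appendix A.* □

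These values determine $Q_{h,p}$. The polynomials

$$L_\gamma(y)=\binom{d-\sum_ly_l}{d-\|\gamma\|_1}\prod_{l=1}^m\binom{y_l}{\gamma_l}$$

have degree $d$, equal one at $\gamma$, and vanish on the rest of $\mathcal G$. Since $M$ is the dimension of the space of polynomials of degree at most $d$, every such polynomial satisfies $Q(by)=\sum_\gamma L_\gamma(y)Q(b\gamma)$.

We can therefore estimate $Q_{h,p}$ for $2r<p\le K$, whereas we need $p=1$. The next property bridges this gap.

**Property 1.** *There is a polynomial $P(x)=\sum_{p=2r+1}^Kc_px^p$ with $|c_p|\le3^K$ and $|x-P(x)|\le\min\{|x|,2/\ell\}$ on $[-1,1]$.* **Proof.** *See Appendix B.* □

Our estimator is

$$\hat V_h(\theta)=\sum_{p,\gamma}c_p\,L_\gamma\Big(\frac\theta{\kappa b}\Big)H_{h,p,\gamma}.\tag{3}$$

**Bounds on repercussions.** The confidence radius is

$$\eta=\frac{2\Gamma}\ell+\frac B\rho\sqrt{\frac{2(1+\Lambda)\log(2kKM/\delta)}N},\qquad B=KM3^K\Big(\frac{3m}{\kappa b}\Big)^d.\tag{4}$$

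It is valid for all $\theta$ simultaneously, so no data need to be held out.

**Complete algorithm.**

> **Algorithm 1** ECHO
>
> 1. Draw the signs from (1), and then the predictions $Z_{jt}$.
> 2. Run the $T$ rounds and record the repercussions.
> 3. Compute $\hat V_h$ from (3) and $\eta$ from (4).
> 4. Let $\hat\Theta=\{\theta\in\Theta:\hat V_h(\theta)+\eta\le\tau_h\text{ for all }h\}$.
> 5. **If** $\hat\Theta=\emptyset$, **return** NSF. **Otherwise return** a most accurate member of $\hat\Theta$.

## 4 Theoretical results

We first give the guarantees and then show that the number of rounds cannot be improved.

**Theorem 2 (Guarantee).** *Suppose Assumptions 1 and 2 hold. ECHO uses status-quo logging for*

$$T\le\frac{72\,\Gamma}\varepsilon\Big(2+\frac{d\log(m+1)}{\log(1/\varepsilon)}\Big)$$

*rounds. For every $N$, it returns an unsafe model with probability at most $\delta$. It is $(\varepsilon,\delta)$-successful whenever $N\ge N_0$, where*

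$$N_0=\frac{32(1+\Lambda)B^2\log(2kKM/\delta)}{\rho^2\varepsilon^2}\le e^{O(dT)}\,\frac{(1+\Lambda)\log(2k/\delta)}{\rho^2}.$$

**Proof.** *See Appendix C.* □

When the features are discrete, the condition on $N$ can be removed at the cost of more rounds.

**Theorem 3 (Every population size).** *Suppose Assumptions 1 and 2 hold and the features take at most $m$ values. There is an algorithm with status-quo logging that is $(\varepsilon,\delta)$-successful for every $N$ and $\Lambda$, using*

$$T=O\Big(\frac{d\,\Gamma^2}{\varepsilon^2}\log\frac{m\Gamma}{\rho\varepsilon\delta}\Big)$$

*rounds.* **Proof.** *See Appendix D.* □

For the lower bounds, let $\mathcal H_m$ be the following problem. There are $m$ feature values, each held by $N/m$ users. The behavior model is $\beta\equiv0$, and the class contains every classifier: $\pi_\theta(x)=\theta_x$ for $\theta\in[-1,1]^m$. There is one objective, with $G_1=[N]$ and $\tau_1=-10\varepsilon$. The labels are arbitrary.

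**Theorem 4 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le10^{-5}$, $\delta\le0.1$ and $\Lambda\ge100$. Suppose an algorithm is $(\varepsilon,\delta)$-successful on $\mathcal H_m$ using $T\ge1$ rounds.*

*(a) If it uses independent logging, $m=1$, $d\ge2$ and $N\ge2$, then*
$$T\ge\frac{\log((N-1)/16)}{(64\varepsilon)^2}.$$

*(b) If it uses status-quo logging, $m=1$ and $N\ge\varepsilon^{-2}$, then*
$$T\cdot\min\{T,\lceil\log N\rceil\}\ge c/\varepsilon^2 .$$

*(c) If it uses any adaptive experiment, $m\ge1/\varepsilon$ and $N\ge10^4m/\varepsilon^2$, then*
$$T\ge\frac{c\log m}{\varepsilon\log(1/\varepsilon)}.$$

**Proof.** *See Appendix E.* □

Parts (b) and (c) hold even when each user has a single influencer. Fix $D,d,\kappa,\rho,k$, together with $\Lambda\ge100$ and $\delta\le0.1$. Let $T^\star(\varepsilon,m)$ be the least $T$ such that, for all sufficiently large $N$, every problem of dimension at most $m$ admits an $(\varepsilon,\delta)$-successful algorithm with $T$ rounds of status-quo logging.

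**Corollary 1.** *Uniformly over $\varepsilon\le10^{-5}$ and $m\ge1$,*

$$T^\star(\varepsilon,m)\asymp\frac1\varepsilon\Big(1+\frac{\log m}{\log(1/\varepsilon)}\Big).$$

*For $m\ge1/\varepsilon$, the same formula holds if adaptive experimentation is allowed.*

**Proof.** Theorem 2 gives the upper bound. The lower bound follows from Theorem 4(b) when $m<1/\varepsilon$, and from Theorem 4(c) otherwise. □

Theorem 4(b) also explains the population requirement. Already for $m=1$, succeeding in $O(1/\varepsilon)$ rounds with $N\ge\varepsilon^{-2}$ users forces $N\ge e^{\Omega(1/\varepsilon)}$.

Certification thus succeeds where the network cannot be learned. Suppose repercussions are binary and each user has one influencer, drawn independently and uniformly. Given the predictions and everyone else's repercussions, a guess at one user's influencer can take at most $2^T$ values. It is therefore correct with probability at most $2^T/N$.

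## 5 Application to polarization

In the Friedkin–Johnsen model [6], users lie on an undirected, unweighted graph with Laplacian $\mathcal L$. Let the post shown to user $j$ determine their internal opinion through an unknown function $s_j:\{\pm1\}\to[-1,1]$. In each round, the expressed opinions settle at

$$y(z)=(I+\mathcal L)^{-1}\big(s_j(z_j)\big)_{j\le N}.$$

We take $f_i(z)=y_i(z)^2$, whose population average is a standard polarization index [13]. Assumption 2 does not apply here, since every user can affect every other user in the same component. Influence nevertheless decays quickly enough for ECHO.

**Theorem 5.** *Suppose Assumption 1 holds with these $f_i$, and the unknown graph has maximum degree at most $D$. With $d=2$ and suitable choices of $\ell$ and $\eta$, ECHO uses $T\le(2/(\kappa\varepsilon))^{C_D}\log(2m)$ rounds, where $C_D$ depends only on $D$. It is $(\varepsilon,\delta)$-successful once $N\ge e^{CT}\rho^{-2}\log(2k/\delta)$, for an absolute constant $C$.* **Proof.** *See Appendix F.* □

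## 6 Related work

**Seldonian algorithms.** We adopt the high-confidence framework of Thomas et al. [15] and the repercussion objectives of Weber et al. [19]. THEIA needs one logged observation per user and assumes no spillovers. We allow spillovers, but need repeated observations and control over the classifier's random draws.

**Interference with known structure.** Under unknown interference, ordinary inverse weighting targets a direct effect [14]. The effect of changing a policy also includes an indirect one [9]. Loomba and Eckles [12] use Fourier expansions like (2) to transport outcomes between Bernoulli policies, with weights built from sets of influencing units. Kandiros et al. [10] develop a minimax theory for experiments on a given network.

**Experiments on unknown networks.** Yu et al. [20] and Cortez et al. [4] estimate the effect of a global intervention without the network by rolling it out in stages. Our interpolation step is a multivariate version of the extrapolation in [4]. Their designs need only $d+1$ measurements for one intervention, but change how often it is applied. Bayati et al. [2] use higher moments of outcomes in a message-passing model.

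Agarwal et al. [1], Wang et al. [18] and Gleich et al. [7] learn the interference structure while experimenting. They optimize over individual allocations, which is a larger class than ours. To our knowledge, earlier work neither certifies new policies on an unknown network from a population-independent number of status-quo rounds, nor determines the optimal number of rounds.

**Techniques.** Theorem 1 adapts the Fourier analysis of linearity tests by Bellare et al. [3] and Håstad [8]. Polynomial approximation paired with moment-matching lower bounds is a standard method in functional estimation [11]. The rates $1/T$ and $1/\sqrt{T\log N}$ also arise in learning populations of binomial parameters [16, 17]. The random coloring in Appendix D follows junta testing [5].

## 7 Conclusions

Under stationary, sparse spillovers, the repercussions of a new classifier can be certified without knowing the network and without changing the distribution of any round. We determined the order of the number of rounds required in large populations. For classes of dimension at least $1/\varepsilon$, permission to deploy uncertified models does not improve that order in the worst case.

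These results concern information, and we report no experiments. The constant $\Gamma$ is exponential in $D$ for unrestricted interactions, $N_0$ is very large, and we do not claim that the final optimization is efficient. Carry-over between rounds, the optimal dependence on $D$, and the exact trade-off between $N$ and $T$ remain open.

# Appendix

We use three classical inequalities.

- **(F1)** (Bernstein) A trigonometric polynomial $q$ of degree at most $n$ satisfies $\sup|q'|\le n\sup|q|$.
- **(F2)** (Bernstein) Let a polynomial of degree at most $n$ be bounded by $1$ on $[-1,1]$. On the complex disc $|z|\le\omega$, it is bounded by $(\omega+\sqrt{1+\omega^2})^n\le e^{n\omega}$.
- **(F3)** (Hoeffding, McDiarmid) Let $F$ be a function of independent variables that changes by at most $a_j$ when variable $j$ changes. Then $\mathbf Ee^{\lambda(F-\mathbf EF)}\le\exp(\lambda^2\sum_ja_j^2/8)$.

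## A Proof of Theorem 1

For $I\subseteq[T]$, equation (1) gives

$$\mathbf E\prod_{t\in I}\sigma_{jt}=\begin{cases}1&I=\emptyset,\\ \langle b\gamma,\phi(X_j)\rangle&I=A(p,\gamma),\\0&\text{otherwise.}\end{cases}\tag{5}$$

Every check has more than $2r$ elements. Hence the signs in any $2r$ rounds are independent and uniform, and the corresponding $Z_{jt}$ are independent with means $\beta(X_j)$.

By (2),

$$\mathbf E[R_{it}\mid\sigma]=\sum_Sw_{iS}\prod_{j\in S}\sigma_{jt}.\tag{6}$$

The $w_{iS}$ are thus the Fourier coefficients of a function bounded by one, so $|w_{iS}|\le1$.

Let $A=A(p,\gamma)$. The rounds are independent given $\sigma$, and different users' signs are independent. Therefore

$$\mathbf E\prod_{t\in A}R_{it}=\sum_{(S_t)_{t\in A}}\ \prod_{t\in A}w_{iS_t}\ \prod_{j=1}^N\mathbf E\prod_{t\in I_j}\sigma_{jt},\qquad I_j=\{t\in A:j\in S_t\}.$$

No proper subset of $A$ is a check. By (5), a term vanishes unless every $I_j$ is $\emptyset$ or $A$, which means that all the $S_t$ are equal. The sum is therefore $\sum_Sw_{iS}^p\prod_{j\in S}\langle b\gamma,\phi(X_j)\rangle$. Averaging over $G_h$ completes the proof. □

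## B Proof of Property 1

Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of odd degree $\ell$, and put $\psi(x)=(\mathrm{Ch}_\ell(x)/(\ell x))^2$. This is an even polynomial of degree $2\ell-2$ with $\psi(0)=1$, so $x^2$ divides $1-\psi$. Since $|\mathrm{Ch}_\ell(\sin\alpha)|=|\sin\ell\alpha|\le\min\{1,\ell|\sin\alpha|\}$, we have $0\le\psi\le\min\{1,(\ell x)^{-2}\}$ on $[-1,1]$. Define

$$P(x)=x\sum_{s=0}^r\binom{2r}s\psi(x)^s(1-\psi(x))^{2r-s}.$$

Every summand is divisible by $(1-\psi)^r$, so $x^{2r+1}$ divides $P$. The degree of $P$ is at most $1+4r(\ell-1)\le K$. By Markov's inequality,

$$|x-P(x)|=|x|\Pr\big(\mathrm{Bin}(2r,\psi(x))>r\big)\le|x|\min\Big\{1,\frac2{(\ell x)^2}\Big\}\le\min\Big\{|x|,\frac2\ell\Big\}.$$

Finally, $|P|\le1$ on $[-1,1]$. By (F2), $|P|\le3^K$ on the unit circle, and Cauchy's estimate gives $|c_p|\le3^K$. □

## C Proof of Theorem 2

The bound on $T=8r\ell$ follows from $\ell\le9\Gamma/\varepsilon$, $2\ell\ge1/\varepsilon$ and $M\le(m+1)^d$.

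*Bias.* Theorem 1 and interpolation give

$$\mathbf E\hat V_h(\theta)-V_h(\theta)=\frac1{|G_h|}\sum_{i\in G_h}\sum_S\big(P(w_{iS})-w_{iS}\big)\prod_{j\in S}\frac{\pi_\theta(X_j)-\beta(X_j)}\kappa .$$

By Property 1, the magnitude of this bias is at most

$$\max_i\sum_S\Big(\frac2\kappa\Big)^{|S|}\min\Big\{|w_{iS}|,\frac2\ell\Big\}.\tag{7}$$

Under Assumption 2, (7) is at most $2\Gamma/\ell\le\varepsilon/4$.

*Fluctuation.* Fix $H=H_{h,p,\gamma}$, and let $Z$ be the matrix of all predictions. Given $Z$, the statistic $H$ averages $|G_h|$ independent variables in $[-1,1]$. Its conditional mean is $|G_h|^{-1}\sum_{i\in G_h}\prod_{t\in A(p,\gamma)}f_i(Z_t)$. The users' prediction sequences are independent, and changing that of user $j$ changes this mean by at most $2o_j/|G_h|$.

Applying (F3) first conditionally on $Z$, and then to the conditional mean, gives

$$\mathbf Ee^{\lambda(H-\mathbf EH)}\le\exp\Big(\frac{\lambda^2(1+\Lambda)}{2\rho^2N}\Big).$$

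There are at most $kKM$ statistics. With probability at least $1-\delta$, each is within $\rho^{-1}\sqrt{2(1+\Lambda)\log(2kKM/\delta)/N}$ of its mean.

Each $L_\gamma(y)$ is a product of $d$ linear factors of magnitude at most $\|y\|_1+d$. At $y=\theta/(\kappa b)$, this bound is at most $3m/(\kappa b)$. The absolute values of the coefficients in (3) therefore sum to at most $B$. On the event above, $|\hat V_h(\theta)-V_h(\theta)|\le\eta$ for all $h$ and $\theta$.

*Conclusion.* On this event, every member of $\hat\Theta$ is safe. If $N\ge N_0$, then $\eta\le\varepsilon/2$, so $\Theta_\varepsilon\subseteq\hat\Theta$ and the output is as accurate as required. The estimate of $N_0$ holds because $KM$, $m$, $d$, $1/\kappa$ and $1/\varepsilon$ are all at most $2^K$. □

## D Proof of Theorem 3

Put $\lambda=\varepsilon/(16\Gamma)$ and $\alpha=\rho\varepsilon\delta/16$. Let $L$ be the least even integer with $L\ge\max\{8d\Gamma/\lambda,\,2D^2/\alpha\}$, and take

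$$T=\big\lceil8\lambda^{-2}\log\big(4(mL+1)^d/\alpha\big)\big\rceil .$$

This has the stated order, since $d\le D\le\Gamma$.

*Logging.* Each user $j$ independently draws a uniform color in $[L]$. Their feature value and color form their *cell* $c(j)\in[m]\times[L]$. Independently for every round $t$ and feature value, assign signs $v_{ct}$ to the $L$ cells with that value, uniformly subject to their sum being zero. Set $\sigma_{jt}=v_{c(j)t}$ and draw $Z_{jt}$ as in Section 3. Given all the $v_{ct}$, the users' signs in any one round are independent and uniform. This is therefore status-quo logging.

*Near-orthogonality.* For a set $C$ of cells, write $v_{Ct}=\prod_{c\in C}v_{ct}$. Let $e_n$ be the mean product of $n$ distinct signs with the same feature value. Then $e_1=0$. Multiplying the zero-sum identity by $n-1$ of the signs gives

$$(n-1)e_{n-2}+(L-n+1)e_n=0 .$$

By independence across feature values, $|\mathbf Ev_{Ct}|\le4d/L$ whenever $1\le|C|\le2d$.

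*Estimation.* Fix user $i$. With probability at least $1-\alpha/2$, this user's influencers occupy distinct cells. Condition on colors for which they do. Define $w_C=w_{iS}$ if $C=c(S)$ for a set $S$ of influencers, and $w_C=0$ otherwise. For $|C|\le d$, compute

$$\hat w_C=\frac1T\sum_tR_{it}v_{Ct}.$$

At most $\Gamma$ coefficients are nonzero. By (6), the bias of $\hat w_C$ is thus at most $4d\Gamma/L\le\lambda/2$. The rounds are independent given the colors, and there are at most $(mL+1)^d$ sets $C$. By Hoeffding's inequality, all $|\hat w_C-w_C|\le\lambda$ with probability at least $1-\alpha/2$.

Set $\tilde w_C=\hat w_C$ if $|\hat w_C|>\lambda$, and $\tilde w_C=0$ otherwise. Zero coefficients are then estimated exactly, and the others to within $2\lambda$. For every classifier $\pi$ simultaneously, the quantity

$$\sum_C\tilde w_C\prod_{(x,a)\in C}\frac{\pi(x)-\beta(x)}\kappa ,$$

clipped to $[-1,1]$, is within $2\lambda\Gamma=\varepsilon/8$ of $\mathbf E_\pi f_i$.

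*Conclusion.* Each user's estimate fails with probability at most $\alpha$. By Markov's inequality, with probability at least $1-\delta$ at most $\rho\varepsilon N/16$ estimates fail. Every group average then has error at most $\varepsilon/8+2\varepsilon/16=\varepsilon/4$. Applying steps 4 and 5 of Algorithm 1 to these averages, with $\eta=\varepsilon/4$, gives an $(\varepsilon,\delta)$-successful algorithm. □

## E Proof of Theorem 4

Throughout, $a=64\varepsilon$, repercussions take values in $\{\pm1\}$, and $V=V_1$. For $A\subseteq[T]$, write $z_{jA}=\prod_{t\in A}z_{jt}$. For a sequence $y$ of repercussions, write $y_A=\prod_{t\in A}y_t$.

### E.1 Independent logging

Independently for each user $i$, draw a uniform pair $\{J_i,J_i'\}$ of distinct users. Consider the two random environments $f_i(z)=\pm a\,z_{J_i}z_{J_i'}$, with the same sign for all users. Since $\mathbf Eo_j^2\le6$, Assumption 2 holds with probability at least $0.94$.

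Here $V(\theta)=\pm a\theta^2$. With the plus sign, no model is safe. With the minus sign, $1\in\Theta_\varepsilon$. A successful algorithm thus identifies the sign with probability at least $0.84$ in each case. The two laws of the data must be at total variation distance greater than $1/2$.

Given the predictions, the users' repercussion sequences are i.i.d. with law

$$q_\pm(y)=2^{-T}\sum_Ay_A(\pm a)^{|A|}\binom N2^{-1}\sum_{j<j'}z_{jA}z_{j'A}.$$

For $A\neq\emptyset$, the variables $Z_{1A},\dots,Z_{NA}$ are independent fair signs. By Parseval's identity, the expected $\chi^2$ divergence of $q_\pm$ from the uniform law is $((1+a^2)^T-1)/\binom N2$.

Each law of the full data therefore has KL divergence at most $2e^{a^2T}/(N-1)$ from the law in which all repercussions are independent fair signs. Pinsker's inequality and the triangle inequality give

$$\frac12\le2\sqrt{\frac{e^{a^2T}}{N-1}},$$

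which proves (a). □

### E.2 Influences with vanishing moments

The other two parts use a converse to Property 1.

**Lemma 1.** *Let $1\le s\le n$ be integers and $0\le a'\le s/(80n)$. There is a probability measure $\nu$ on $[-1,1]$ with mean $a'$ and $\nu(\{0\})\ge1/2$, whose moments $\nu_p$ vanish for all odd $p$ with $s<p\le n$.*

**Proof.** Let $P$ be any linear combination of the corresponding powers $x^p$, and let $E=\max_{[-1,1]}|x-P(x)|$. We claim that $E\ge s/(40n)$. We may assume $E\le s/n$.

Apply (F1) to $\sin\alpha-P(\sin\alpha)$, which vanishes at zero. This gives $|x-P(x)|\le\frac\pi2nE|x|\le2s|x|$. So $P(x)/x$ is a polynomial bounded by $3s$ on $[-1,1]$, with a zero of order at least $s$ at the origin.

By (F2), it is bounded by $3se^s$ on the disc of radius $s/n$. At $x_0=s/(20n)$, the Schwarz lemma gives

$$|P(x_0)/x_0|\le3s(e/20)^s<1/2 .$$

Hence $E\ge x_0/2$, as claimed.

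By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates these powers and has first moment at least $s/(40n)$. Reflect its negative part through the origin and add the result to its positive part. This gives a probability measure with the same odd moments. Mixing it with a point mass at zero yields $\nu$. □

Given such a $\nu$ and a vector $u\in[-1,1]^m$, define a random environment as follows. Independently for each user $i$, draw a uniform $J_i\in[N]$, a sign $\xi_i$ with conditional mean $u_{X_{J_i}}$, and an independent weight $W_i\sim\nu$. Put

$$f_i(z)=\xi_iW_i\,z_{J_i}.$$

Since $\mathbf Eo_j^2\le2$, Assumption 2 holds with probability at least $0.98$. For fixed predictions $z$, a user's first $t$ repercussions have law

$$q_{u,t}(y\mid z)=2^{-t}\sum_{A\subseteq[t]}y_A\,\nu_{|A|}\,\frac1N\sum_{j=1}^Nz_{jA}\cdot\begin{cases}u_{X_j}&|A|\text{ odd},\\1&|A|\text{ even}.\end{cases}\tag{8}$$

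### E.3 Status-quo logging

Let $n=\min\{T,\lceil\log N\rceil\}$ and $\lambda^2=n/(100T)$. Suppose for contradiction that $a\le\lambda/(80n)$. Take the measure of Lemma 1 with $s=1$ and mean $a/\lambda$, and scale its support by $\lambda$. The resulting $\nu$ has mean $a$, its odd moments of order $3,\dots,n$ vanish, and $|\nu_p|\le\lambda^p$.

Compare the environments with $u=+1$ and $u=-1$. In these, $V(\theta)=u\theta\bar W$, where $\bar W$ is the average of the $W_i$. Since $N\ge\varepsilon^{-2}$, Chebyshev's inequality gives $\bar W\ge11\varepsilon$ with probability at least $0.99$. In that case $\Theta_\varepsilon\ne\emptyset$, and every safe $\theta$ has sign $-u$. A successful algorithm therefore identifies $u$ with probability at least $0.87$ in each case.

Condition on the algorithm's random choices, which determine $z$. The users' sequences are then i.i.d. with law (8). Because $\nu(\{0\})\ge1/2$, we have $q_{-1,T}\ge2^{-T-1}$. Parseval's identity gives

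$$\chi^2(q_{1,T}\,\|\,q_{-1,T})\le8a^2\sum_{t=1}^T\Big(\frac1N\sum_jz_{jt}\Big)^2+8\sum_{p=n+1}^T\binom Tp\lambda^{2p}.$$

Under status-quo logging, the first term has expectation $8a^2T/N$. The second sum is empty if $n=T$. Otherwise $n\ge\log N$ and $\binom Tp\lambda^{2p}\le(e/100)^p$, so the sum is at most $N^{-3}$.

The KL divergence between the two laws of the full data is thus at most $8a^2T+8N^{-2}<0.01$. By Pinsker's inequality, $u$ cannot be identified with probability $0.87$. Hence

$$64\varepsilon>\frac\lambda{80n}=\frac1{800\sqrt{nT}},$$

which proves (b). □

### E.4 Adaptive experiments

Let $s=\lceil80aT\rceil$, so that $1\le s\le T$. Take $\nu$ from Lemma 1 with $n=T$ and mean $a$. We first show that success requires

$$\sum_{p=1}^s\binom Tp>\frac m{64}.\tag{9}$$

Let $U$ be a standard Gaussian vector in $\mathbb R^m$ conditioned on $[-4,4]^m$, and use the environment with $u=U/4$.

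*A successful output is correlated with $U$.* We have

$$V(\theta)=\sum_x\theta_xv_x,\qquad v_x=\frac1N\sum_i\xi_iW_i\,\mathbf 1\{X_{J_i}=x\}.$$

Given $U$, the variable $v_x$ has mean $16\varepsilon U_x/m$ and variance at most $1/(mN)$. The expected value of $\sum_x|v_x-16\varepsilon U_x/m|$ is therefore at most $\sqrt{m/N}\le\varepsilon/100$. With probability at least $0.99$,

$$\sup_\theta\big|V(\theta)-16\varepsilon\langle U,\theta\rangle/m\big|\le\varepsilon .$$

Also, $\mathbf E|U_x|>0.79$, $\mathbf EU_x^2\le1$ and $m\ge10^5$. By Chebyshev's inequality, $\|U\|_1\ge3m/4$ with probability at least $0.99$.

On these two events, $\theta=-\operatorname{sign}(U)$ belongs to $\Theta_\varepsilon$, and every safe $\theta$ satisfies $\langle U,-\theta\rangle\ge m/2$. A successful algorithm therefore outputs a $\theta$ with $\langle U,-\theta\rangle\ge m/2$ with probability at least $0.86$.

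*The data reveal few linear functions of $U$.* Fix the algorithm's random choices, so that $z_t$ is a function of earlier repercussions. The users' hidden variables are independent given $U$. Consequently an array $(y_i)_{i\le N}$ of repercussions over the first $t$ rounds has probability $\prod_iq_{u,t}(y_i\mid z)$, where $z$ is the sequence of predictions that this array induces.

The conditional law of round $t$ is a ratio of two such products. By (8) and the choice of $\nu$, it depends on $U$ only through the linear forms

$$\sum_jU_{X_j}z_{jA},\qquad A\subseteq[t],\quad1\le|A|\le s .$$

If (9) fails, the whole experiment can therefore be simulated with at most $m/64$ adaptively chosen linear queries to $U$. Let the simulation output $0$ in place of NSF, and also whenever the answers do not define valid probabilities. It is then defined for every vector in $\mathbb R^m$.

*Few linear queries do not suffice.* Run the simulation on an unconditioned standard Gaussian vector $U'$. We may assume that it makes exactly $\lfloor m/64\rfloor$ orthonormal queries. By rotation invariance and induction, the answers are independent standard normals. Given the answers and the simulation's random choices, the component of $U'$ orthogonal to the queries is standard Gaussian on that subspace.

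The output satisfies $\|\theta\|_2\le\sqrt m$. The queried component can contribute $m/4$ to $\langle U',-\theta\rangle$ only if the vector of answers has norm at least $\sqrt m/4$. The mean of this norm is at most $\sqrt m/8$, so Gaussian concentration bounds the probability by $e^{-m/128}$. The other component contributes a centered normal of variance at most $m$, which exceeds $m/4$ with probability at most $e^{-m/32}$.

Conditioning on $[-4,4]^m$ multiplies probabilities by at most $(1-10^{-4})^{-m}\le e^{m/5000}$. Hence

$$\Pr\big(\langle U,-\theta\rangle\ge m/2\big)\le2e^{-m/128+m/5000}<0.86 .$$

This contradiction proves (9).

*Solving for $T$.* Since $s\ge5120\varepsilon T$, inequality (9) gives

$$m<64\Big(\frac{eT}s\Big)^s\le64\Big(\frac e{5120\,\varepsilon}\Big)^s\le\varepsilon^{-s}.$$

Thus $s>\log m/\log(1/\varepsilon)\ge1$. Because $s=\lceil5120\varepsilon T\rceil\ge2$, we also have $s\le10240\,\varepsilon T$. This proves (c). □

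## F Proof of Theorem 5

Each $f_i$ has degree at most two. Beyond the degree, Appendix C uses Assumption 2 only to bound (7) and the bounded differences. We bound both directly.

Let $W=(I+\mathcal L)^{-1}$ and $\lambda=D/(D+1)$. Then

$$W=(1-\lambda)\sum_{n\ge0}\lambda^n(I-\mathcal L/D)^n .$$

The matrix $I-\mathcal L/D$ is doubly stochastic and supported on the edges and the diagonal. So $W$ is doubly stochastic, and row $i$ puts mass at most $\lambda^{n+1}$ outside the ball of radius $n$ around $i$. That ball contains at most $(D+1)^n$ users.

*Bias.* Expand

$$f_i=\sum_jW_{ij}^2s_j^2+\sum_{j\ne j'}W_{ij}W_{ij'}s_js_{j'} .$$

Both $s_j$ and $s_j^2$ are affine in $(z_j-\beta(X_j))/\kappa$, with coefficients of magnitude at most one. Hence

$$|w_{i\{j\}}|\le2W_{ij},\qquad|w_{i\{j,j'\}}|\le2W_{ij}W_{ij'} .$$

Sets not contained in the ball therefore have $\sum|w_{iS}|\le4\lambda^{n+1}$. At most $2(D+1)^{2n}$ sets of size at most two are contained in it. Thus (7) is at most

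$$\frac{16}{\kappa^2}\Big(\frac{(D+1)^{2n}}\ell+\lambda^{n+1}\Big).$$

Take $n=\lceil(D+1)\log(128/(\kappa^2\varepsilon))\rceil$, and let $\ell$ be the least odd integer with $\ell\ge128(D+1)^{2n}/(\kappa^2\varepsilon)$. The bias is then at most $\varepsilon/4$, and $T=8r\ell$ satisfies the stated bound.

*Fluctuation.* Changing user $j$'s predictions changes each $f_i(Z_t)$ by at most $4W_{ij}$. It changes the product over a check by at most $4KW_{ij}$, and these bounds sum over $i$ to $4K$. The concentration argument of Appendix C therefore holds with $\Lambda=4K^2$.

Use this value of $\Lambda$ in (4), and replace the term $2\Gamma/\ell$ by $\varepsilon/4$. The conclusion of Appendix C then applies without change. □
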